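\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Characterization of the Factor Property\\ for Arbitrary Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belabbas and Chen gave essentially sharp conditions for a graph sampled from a step-graphon to split into disjoint edges and cycles. We solve the corresponding problem for every fixed graphon $W$ and every fixed finite family $\cF$ of graphs with at least two nodes. Subject to the obvious divisibility of the number of nodes, a graph sampled from $W$ splits into copies of members of $\cF$ with probability tending to one if and only if three conditions hold: one arithmetic, one geometric and one local. Under the last two, the probability converges to the reciprocal of the order of an explicit finite group. The same is true of perfect matchings in hypergraphs sampled from a fixed hypergraphon.
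\end{abstract}

\section{Introduction and Main Result}\label{sec:intro}

A graphon has the $H$-property if a large graph sampled from it can be partitioned, with probability tending to one, into edges and cycles. For step-graphons, Belabbas, Chen and Ba\c{s}ar~\cite{BCB} found necessary conditions in terms of an edge polytope, and Belabbas and Chen~\cite{BC} proved that these suffice away from the boundary of the polytope. The cycles built in~\cite{BC} have bounded length, so that theorem partitions the nodes into small pieces of prescribed shapes. Here we decide when such a partition exists, for any finite list of shapes and any graphon.

Subsequent work on step-graphons has treated the boundary case~\cite{GC}, the rate of convergence~\cite{GHC} and directed graphs~\cite{Chen,Bel}. An approach to general graphons is outlined in~\cite{BC2}. Two earlier results are closest to ours. Garbe, Hladk\'y and Piga~\cite{GHP} characterized the graphons whose samples are Hamiltonian, using the connectivity criterion of Hladk\'y and Viswanathan~\cite{HV}; their three conditions correspond to ours when the only shape is an edge. For a general shape, Hladk\'y, Hu and Piguet~\cite{HHP} determined the size of a largest packing up to an error $o(n)$. We know of no earlier characterization of exact partitions, even into triangles. (The sparse homogeneous problem is different, and was solved in~\cite{JKV}.)

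\head{Factor property:}
A {\em graphon} is a symmetric Borel function $W:[0,1]^2\to[0,1]$. To sample $G_n\sim W$, we give the nodes $1,\ldots,n$ independent uniform {\em coordinates} $y_1,\ldots,y_n\in[0,1]$ and then join each pair $v,w$ independently with probability $W(y_v,y_w)$.

Let $\cF$ be a finite family of graphs, each with between $2$ and $r$ nodes. A {\em tile} is the node set of a copy, not necessarily induced, of a member of $\cF$. A {\em factor} of a set of nodes is a partition of it into tiles. We assume throughout that tiles occur with positive probability, and we let $\ell$ be the greatest common divisor of the sizes for which they do. Almost surely, $G_n$ has no factor unless $\ell$ divides $n$. If $\cF=\{F\}$, then $\ell$ is the number of nodes of $F$.

\begin{definition}[$\cF$-property]
The graphon $W$ has the {\bf $\cF$-property} if the probability that $G_n\sim W$ has a factor tends to $1$ as $n\to\infty$ through the multiples of $\ell$.
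\end{definition}

\head{Key objects:}
Call $(x_1,\ldots,x_k)\in[0,1]^k$ {\em feasible} if $k$ nodes with these coordinates form a tile with positive probability. This means that some $F\in\cF$ can be labeled by $1,\ldots,k$ so that $W(x_i,x_j)>0$ on all its edges. The first two objects depend only on the feasible tuples. Functions that agree almost everywhere are identified.

\begin{definition}[Residue group]
The {\bf residue group} $\Gamma$ consists of the measurable maps $h:[0,1]\to\R/\Z$ such that $h(x_1)+\cdots+h(x_k)=0$ for almost every feasible tuple.
\end{definition}

The constant maps in $\Gamma$ form a subgroup of order $\ell$.

\begin{definition}[Weight]
A {\bf weight} is a measurable function $g:[0,1]\to\R$ such that $g(x_1)+\cdots+g(x_k)\ge0$ for almost every feasible tuple.
\end{definition}

Weights take the place of the linear inequalities that describe the edge polytope in~\cite{BC}. The third object measures how easily a node with coordinate $x$ is placed in a tile. Given $F\in\cF$ and a node $o$ of $F$, put $J:=V(F)\setminus\{o\}$. For nonempty $I\subseteq J$ and $y\in[0,1]^I$, let $W_I(x,y)$ be the product of $W(y_i,y_j)$ over the edges $ij$ of $F$ inside $I\cup\{o\}$, where $y_o:=x$.

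\begin{definition}[Spread degree]
The {\bf spread degree} $d(x)$ is the supremum of the numbers $\delta\ge0$ for which there exist $F$, $o$ and a probability density $\rho$ on $[0,1]^J$ whose marginals $\rho_I$ satisfy
\begin{equation}\label{eq:spread}
\delta^{|I|}\rho_I\le W_I(x,\cdot)\quad\mbox{almost everywhere, for all nonempty }I\subseteq J.
\end{equation}
\end{definition}

This adapts the notion of a spread measure from the theory of thresholds~\cite{FKNP}. For $\cF=\{K_2\}$ it gives the usual degree $\int W(x,y)\,dy$.

\head{Main result:}
The three conditions are the following.

\step{Condition A:} Every element of $\Gamma$ is constant.

\step{Condition B:} Every nonzero weight $g\in L^2[0,1]$ satisfies $\int g>0$.

\step{Condition C:} The set $\{x\mid d(x)<\epsilon\}$ has outer measure $o(\epsilon)$ as $\epsilon\to0$.

\medskip
Condition C has an equivalent form that we use in the proof. Let $m(x)$ be the least positive integer $m$ such that a node with coordinate $x$, sampled together with $m$ further nodes, lies in a tile with probability at least $1/2$. Set $m(x):=\infty$ if there is no such integer.

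\begin{proposition}\label{prop:degree}
For every $x\in[0,1]$,
\[
\frac{1}{2r|\cF|\,m(x)}\le d(x)\le\frac{3r^2}{m(x)}.
\]
Hence, with $\mu$ denoting Lebesgue measure, Condition~C is equivalent to
\begin{equation}\label{eq:C}
\mu\{m>t\}=o(1/t)\quad\mbox{as }t\to\infty.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:degree}. We write {\em a.a.s.} for ``with probability tending to one as $n\to\infty$''.

\begin{main}
Let $\cF$ be a finite family of graphs, each with at least two nodes, and let $W$ be a graphon for which tiles occur with positive probability. Then $W$ has the $\cF$-property if and only if Conditions~A,~B and~C hold. More precisely, as $n\to\infty$ through the multiples of~$\ell$:
\begin{enumerate}
\item If Conditions~B and~C hold, then $\Gamma$ is finite, and a.a.s.\ $G_n$ has a factor exactly when $\sum_{v=1}^n h(y_v)=0$ for all $h\in\Gamma$. Moreover,
\[
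\bP(G_n\mbox{ has a factor})\longrightarrow \ell/|\Gamma|.
\]
\item If Condition~B fails, then $\limsup\bP(G_n\mbox{ has a factor})\le1/2$.
\item Condition~C holds if and only if a.a.s.\ every node of $G_n$ lies in a tile.
\end{enumerate}
\end{main}

No regularity of $W$ and no lower bound on its degrees are assumed. Nodes of low degree could in principle compete for the same few partners, at any scale. The theorem shows that such competition needs no condition of its own.

The proof works in a more general model. Let $\xi_I$ be independent uniform variables indexed by the nonempty sets $I$ of at most $r$ nodes, and put $y_v:=\xi_{\{v\}}$. A {\em tiling rule} is a list of Borel functions $f_2,\ldots,f_r$ with values in $\{0,1\}$. A set $e$ of $k$ nodes is a tile if $f_k((\xi_I)_{\emptyset\ne I\subseteq e})=1$, and we require that this not depend on the ordering of $e$. Feasible tuples, weights, $\Gamma$, $\ell$ and $m$ are defined as before.

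\begin{theorem}\label{thm:rule}
The Main Theorem holds for every tiling rule for which tiles occur with positive probability, when Condition~C is read as~\eqref{eq:C}.
\end{theorem}

A pair $(W,\cF)$ gives a tiling rule, by joining $v$ and $w$ when $\xi_{\{v,w\}}<W(y_v,y_w)$. When all tiles have one size, Theorem~\ref{thm:rule} concerns perfect matchings in samples from an arbitrary hypergraphon~\cite{ES}.

For step-graphons the conditions become finite. Suppose that $[0,1]$ is divided into $q$ intervals, of positive lengths $x^*=(x_1^*,\ldots,x_q^*)$, and that $W$ is constant on their products. The {\em skeleton graph} $S$ has the intervals as nodes, and has an edge or loop wherever $W$ is positive. Each homomorphism from a member of $\cF$ to $S$ has a {\em count vector} in $\Z^q$, which lists the sizes of its fibers.

\begin{corollary}\label{cor:step}
For a step-graphon, Condition~B holds if and only if $x^*$ lies in the interior, in $\R^q$, of the cone generated by the count vectors. In that case the probability of a factor tends to $\ell/[\Z^q:\Lambda]$ along the multiples of $\ell$, where $\Lambda$ is the lattice generated by the count vectors.
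\end{corollary}

The proof is in Appendix~\ref{app:step}.

\begin{remark}
The corollary contains the theorem of~\cite{BC}. There, $S$ is connected and has an odd cycle, and $x^*$ is in the relative interior of the edge polytope. The count vectors of $K_2$ then generate the lattice of vectors with even sum, and $x^*$ is interior to their cone. Take $\cF=\{K_2,C_k\}$, where $k\ge3$ is odd and $S$ has a closed walk of length $k$. Then $\Lambda=\Z^q$ and $\ell=1$.
\end{remark}

\begin{example}
Let $S$ be a path on four nodes with a loop at each end, and let $x^*=(0.4,0.1,0.1,0.4)$. For $\cF=\{K_3\}$ the count vectors are $(3,0,0,0)$, $(2,1,0,0)$, $(0,0,1,2)$ and $(0,0,0,3)$. The lattice has index $9$, so the probability of a triangle factor tends to $1/3$.
\end{example}

\begin{example}
Let $W(x,y)=(xy)^a$ with $a>0$, and let $\cF=\{K_r\}$. Almost all $r$-tuples are feasible, so Conditions~A and~B hold. Taking $|I|=1$ in~\eqref{eq:spread} gives $d(x)\le x^a$. Taking $\rho$ uniform on $[\frac12,1]^J$ gives $d(x)\ge cx^a$ for a constant $c>0$. Thus $W$ has the $\cF$-property if and only if $a<1$.
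\end{example}

\head{Outline of proof:}
Items~2 and~3 are short and come first. Item~1 takes three steps.

\step{Step 1:} Condition~B provides no margin, and in infinite dimensions none is automatic. We show that Condition~C makes the negative tail of every weight small compared with its positive tail. A compactness argument then produces a margin $\eta>0$. The same $\eta$ works after the coordinates with large $m$ are discarded. This uniformity is the central point, since it lets us fix $\eta$ before deciding what to discard.

\step{Step 2:} We divide the remaining coordinates into finitely many cells, so that two nodes in one cell can replace each other in many tiles. The cells serve as a skeleton, and we show that its lattice determines~$\Gamma$.

\step{Step 3:} We reserve $\eta n$ nodes. Half of them are used to cover the nodes with discarded coordinates, and the other half contain an absorbing set. The margin allows us to tile almost all of the remaining nodes, and the absorbing set takes the rest. The absorbing method is due to R\"odl, Ruci\'nski and Szemer\'edi~\cite{RRS}. We use the absorbers of Lo and Markstr\"om~\cite{LM} in the lattice form of Han~\cite{Han}. The distinction between geometric and arithmetic obstructions goes back to Keevash and Mycroft~\cite{KM}.

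\head{Notation:}
We write $g^+$ and $g^-$ for the positive and negative parts of $g$. For $P\subseteq[0,1]$, the complement is $P^c$, and $V_P$ is the set of nodes among $1,\ldots,n$ with coordinates in $P$. We use the inequalities of Hoeffding and McDiarmid~\cite{McD}, the strong law for bounded $U$-statistics, and the Chernoff bound $\bP(X\ge s)\le2^{-s}$ for a binomial $X$ and $s\ge6\bE X$.

\section{Analysis and Proof of the Main Theorem}

We fix a tiling rule and prove Theorem~\ref{thm:rule}. By Proposition~\ref{prop:degree}, this implies the Main Theorem. Let $\kappa_k(x_1,\ldots,x_k)$ be the probability that $k$ nodes with these coordinates form a tile. By Fubini's theorem, a property holds for almost every feasible tuple if and only if it holds almost surely for the coordinates of every tile. All samples are built from one infinite family $(\xi_I)$.

\subsection{On the necessity of Conditions B and C}

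\begin{proposition}\label{prop:necessity}
Items~2 and~3 of the Main Theorem hold for every tiling rule.
\end{proposition}

\begin{proof}
Let $g\in L^2$ be a nonzero weight with $\int g\le0$. If a factor exists, then almost surely $\sum_v g(y_v)\ge0$. The probability of this inequality tends to $0$ if $\int g<0$, and to $1/2$ if $\int g=0$, by the central limit theorem. This proves item~2.

For item~3, let $u(n)$ be the probability that a given node lies in no tile of a sample of size $n$. The function $u$ is nonincreasing. Suppose that~\eqref{eq:C} holds. Given the coordinate $x$ of the node, split the other nodes into blocks of size $m(x)$. Each block completes a tile with probability at least $1/2$, independently. Hence
\[
nu(n)\le\sum_{k\ge0}2^{-k}\,n\,\mu\Big\{m>\frac{n-1}{k+1}\Big\}.
\]
Since $t\mu\{m>t\}$ is bounded and tends to $0$, the sum tends to $0$ by dominated convergence. So a.a.s.\ every node lies in a tile.

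Now suppose that~\eqref{eq:C} fails. As $u(n)\ge\frac12\mu\{m\ge n\}$, we have $\limsup nu(n)>0$. Put $n_j:=\ell2^j$ and $a_j:=n_ju(n_j)$. By monotonicity, there is $c>0$ with $a_j\ge c$ for infinitely many $j$. Infinitely many of these $j$ also satisfy $a_{j-1}\le2a_j$. Otherwise, descending from a large $j$ with $a_j\ge c$ to a fixed index $j_0$ would give $a_{j_0}\ge2^{j-j_0}c$ for arbitrarily large $j$.

Take such a $j$ and let $n=n_j$, so that $u(n/2)\le4u(n)$. Let $Y$ count the nodes in no tile. Two given nodes can be placed in disjoint halves of the sample, and the halves are independent. So both nodes are counted by $Y$ with probability at most $u(n/2)^2$. Thus $\bE Y=a_j$ and $\bE Y^2\le a_j+16a_j^2$, which gives $\bP(Y>0)\ge c/(1+16c)$.
\end{proof}

In Subsections~\ref{ssec:weights}--\ref{ssec:factor} we assume Conditions~B and~C. In particular, $m$ is finite almost everywhere.

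\subsection{On the cone of weights}\label{ssec:weights}

Call a Borel set $\Omega\subseteq[0,1]$ {\em admissible} if $m(x)\mu(\Omega^c)\le1/4$ for almost every $x\in\Omega$. The whole interval is admissible. A {\em weight on $\Omega$} is a measurable function $\Omega\to\R$ whose sum is nonnegative on almost every feasible tuple with all entries in $\Omega$. Define
\[
\psi(s):=\mu\{m\ge1/(4s)\}\ \mbox{ for }s>0,\qquad\psi(0):=0.
\]
By~\eqref{eq:C}, the ratio $\psi(s)/s$ is bounded and tends to $0$ with $s$. The first lemma says that a small set can block only a much smaller one.

\begin{lemma}\label{lem:block}
Let $\Omega$ be admissible and let $P,P'\subseteq\Omega$ be measurable. Suppose that almost every feasible tuple in $\Omega$ with first entry in $P$ has another entry in $P'$. Then $\mu(P)\le\psi(\mu(P'))$.
\end{lemma}

\begin{proof}
For almost every $x\in P$, a tile through a node with coordinate $x$ almost surely has another coordinate in $P'\cup\Omega^c$. Sampling $m(x)$ further nodes, we obtain
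\[
\tfrac12\le m(x)\big(\mu(P')+\mu(\Omega^c)\big)\le m(x)\mu(P')+\tfrac14.
\]
So $m(x)\mu(P')\ge1/4$ for almost every $x\in P$.
\end{proof}

If $g$ is a weight on an admissible set and $t>0$, the lemma gives
\begin{equation}\label{eq:tails}
\mu\{g<-t\}\le\psi\big(\mu\{g>t/r\}\big).
\end{equation}
We first use this to extend Condition~B beyond $L^2$.

\begin{lemma}\label{lem:L1}
If $g$ is a weight with $\int g^+<\infty$ and $\int g^+\le\int g^-$, then $g=0$.
\end{lemma}

\begin{proof}
For $\tau>0$ put $\Phi(\tau):=\int(g-\tau)^+=\int_\tau^\infty\mu\{g>t\}\,dt$. Let $\epsilon(\tau)$ be the supremum of $\psi(s)/s$ over $0<s\le\mu\{g>\tau\}$, or $0$ if this range is empty. Then $\epsilon(\tau)$ is bounded and tends to $0$ as $\tau\to\infty$. Integrating~\eqref{eq:tails} over $t\ge\tau/r$ yields
\begin{equation}\label{eq:negtail}
\int(g^--\tau/r)^+\le r\,\epsilon(\tau/r^2)\,\Phi(\tau/r^2).
\end{equation}
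In particular $g$ is integrable, and $\int g\le0$.

Suppose that $g\neq0$, and let $g_\tau:=\max\{\min\{g,\tau\},-\tau/r\}$. This is again a weight. Indeed, on a tuple with an entry where $g\ge\tau$, its sum is at least $\tau-(r-1)\tau/r$, and on any other tuple $g_\tau\ge g$. Since $g_\tau$ is bounded and nonzero, Condition~B gives
\[
0<\int g_\tau=\int g-\Phi(\tau)+\int(g^--\tau/r)^+ .
\]
With~\eqref{eq:negtail}, this shows that $\Phi(\tau)\le r^{-6}\Phi(\tau/r^2)$ for all large $\tau$. Hence $\Phi(\tau)=O(\tau^{-3})$, and $\int(g^+)^2=2\int_0^\infty\Phi$ is finite. By~\eqref{eq:negtail}, so is $\int(g^-)^2$. Thus $g\in L^2$, contradicting Condition~B.
\end{proof}

We can now prove that there is a uniform margin.

\begin{proposition}\label{prop:margin}
There is $\eta\in(0,1/2)$ such that, for every admissible $\Omega$ with $\mu(\Omega^c)\le\eta$ and every bounded weight $g$ on $\Omega$,
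\begin{equation}\label{eq:margin}
\int_\Omega g^-\le(1-\eta)\int_\Omega g^+.
\end{equation}
\end{proposition}

\begin{proof}
Suppose not. After scaling, we obtain bounded weights $g_j$ on admissible sets whose measures tend to $1$, such that $\int g_j^-=1$, $\int g_j^+\le2$ and $\limsup\int g_j^+\le1$. All level sets of $g_j$ are taken inside its domain. Markov's inequality gives $\mu\{g_j>t/r\}\le2r/t$. So by~\eqref{eq:tails},
\begin{equation}\label{eq:UI}
\int_\tau^\infty\mu\{g_j<-t\}\,dt\le2r\sup_{0<s\le2r/\tau}\frac{\psi(s)}{s},
\end{equation}
which tends to $0$ as $\tau\to\infty$, uniformly in $j$.

The $g_j$ may oscillate, so we record their lowest persistent value instead of taking their weak limit. Pass to a subsequence along which, for every rational $t$, the indicator of $\{g_j<t\}$ converges weak$^*$ in $L^\infty[0,1]$ to a function $\chi_t$ with values in $[0,1]$. Define
\[
g(x):=\inf\{t\in\mathbb{Q}\mid\chi_t(x)>0\}\in[-\infty,\infty].
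\]
For rational $t'$ we have $\mu\{g\le t'\}\ge\int\chi_{t'}=\lim_j\mu\{g_j<t'\}$. Letting $t'$ decrease to $t$, and separately to $-t$, we get for every real $t>0$
\[
\mu\{g>t\}\le\liminf_j\mu\{g_j>t\},\qquad
\mu\{g\le-t\}\ge\limsup_j\mu\{g_j<-t\}.
\]
By Fatou's lemma, the first inequality gives $\int g^+\le1$, so $g<\infty$ almost everywhere. The second, with the reverse Fatou lemma on $[0,\tau]$ and~\eqref{eq:UI}, gives $\int g^-\ge1$.

We claim that $g$ is a weight. Let $t_1,\ldots,t_k$ be rationals with nonpositive sum. Since $g_j$ is a weight on its domain, $\kappa_k$ has integral zero over the product of the sets $\{g_j<t_i\}$. Tensor products of bounded weak$^*$ convergent sequences converge weak$^*$, as one sees by testing on product sets. Therefore
\[
\int\kappa_k(x_1,\ldots,x_k)\,\chi_{t_1}(x_1)\cdots\chi_{t_k}(x_k)\,dx_1\cdots dx_k=0.
\]
If $\sum_ig(x_i)<0$, then there are rationals $t_i$ with nonpositive sum and $\chi_{t_i}(x_i)>0$ for all $i$. Hence $\sum_ig(x_i)\ge0$ for almost every feasible tuple. Lemma~\ref{lem:block}, with $P=\{g=-\infty\}$ and $P'=\emptyset$, shows that $g$ is finite almost everywhere. So $g$ is a weight with $\int g^+\le1\le\int g^-$, contradicting Lemma~\ref{lem:L1}.
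\end{proof}

\subsection{Construction of a finite skeleton}\label{ssec:skeleton}

\begin{lemma}\label{lem:cells}
There is an increasing sequence of admissible sets $\Omega_j$, defined for all large integers $j$, with the following properties:
\begin{enumerate}
\item $m\le j$ on $\Omega_j$, and $\mu(\Omega_j^c)=o(1/j)$.
\item $\Omega_j$ is partitioned into finitely many Borel {\em cells} of positive measure. Each cell $a$ carries an integer $p_a\in\{1,\ldots,r-1\}$.
\item There is $c_j>0$ such that the following holds. Fix the coordinates of two nodes $v,w$ anywhere in a cell $a$, and let $T$ be a set of $p_a$ further nodes. With probability at least $c_j$, the coordinates of $T$ lie in $\Omega_j$ and both $T\cup\{v\}$ and $T\cup\{w\}$ are tiles.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_j:=\{m\le j\}$, with $j$ so large that $j\mu(E_j^c)\le1/8$, and put $\delta:=2^{-j-2}$. Give a node $v$ a coordinate $x\in E_j$ and sample $j$ further nodes. With probability at least $1/4$, all their coordinates lie in $E_j$ and $v$ lies in a tile. By a union bound over subsets, there is a least size $p(x)$ such that, for $|T|=p(x)$, the event
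\[
\mbox{``$T\cup\{v\}$ is a tile and the coordinates of $T$ lie in $E_j$''}
\]
has probability at least $\delta$. Let $\varphi_x$ be the conditional probability of this event given $(\xi_I)_{I\subseteq T}$. It is an element of a separable $L^2$ space, it has norm at least $\delta$, and it depends measurably on $x$.

Partition $E_j$ into countably many Borel sets, on each of which $p$ is constant and $\|\varphi_x-\varphi_{x'}\|\le\delta$. For $x,x'$ in one set,
\[
\langle\varphi_x,\varphi_{x'}\rangle=\tfrac12\big(\|\varphi_x\|^2+\|\varphi_{x'}\|^2-\|\varphi_x-\varphi_{x'}\|^2\big)\ge\delta^2/2 .
\]
The events for two nodes $v,w$ with coordinates $x,x'$ are independent given $(\xi_I)_{I\subseteq T}$. So this inner product is the probability that both occur.

Keep finitely many of the sets, so that their union $E_j'$ satisfies $\mu(E_j\setminus E_j')\le\delta^2/(4r)$. If we also require the coordinates of $T$ to lie in $E_j'$, the probability is still at least $\delta^2/4$. The cells of $\Omega_j$ are the cells of $\Omega_{j-1}$ (none for the first $j$), together with the kept sets minus $\Omega_{j-1}$; null cells are omitted. Items~2 and~3 follow by induction. Finally, $\mu(\Omega_j^c)\le\mu(E_j^c)+\delta^2/(4r)$, which gives item~1 and admissibility.
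\end{proof}

Suppose that $\Omega_j$ has $q$ cells. For a set $X$ of nodes with coordinates in $\Omega_j$, let $z(X)\in\Z^q$ count its nodes in each cell. Let $Z_j$ be the finite set of vectors that occur with positive probability as $z(X)$ for a tile $X$, and let $\Lambda_j$ be the lattice that they generate. Let $\Gamma_j$ be the group of measurable maps $\Omega_j\to\R/\Z$ that sum to zero on almost every feasible tuple in $\Omega_j$.

\begin{proposition}\label{prop:group}
For all large $j$, the elements of $\Gamma_j$ are constant on cells, and $\Gamma_j$ is the character group of the finite group $\Z^q/\Lambda_j$. Moreover, restriction to $\Omega_j$ is an isomorphism $\Gamma\to\Gamma_j$.
\end{proposition}

\begin{proof}
Let $h\in\Gamma_j$. On the event in item~3 of Lemma~\ref{lem:cells}, almost surely $h(y_v)=-\sum_{u\in T}h(y_u)=h(y_w)$. That event has positive probability for all coordinates of $v,w$ in the cell. So $h$ is almost everywhere constant on each cell, and $\Gamma_j$ is the annihilator of $\Lambda_j$ in $(\R/\Z)^q$.

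A real vector orthogonal to $\Lambda_j$ defines a function $g$, constant on cells, such that both $g$ and $-g$ are weights on $\Omega_j$. For large $j$, applying~\eqref{eq:margin} to both gives $g=0$. Hence $\Lambda_j$ has full rank, and $\Gamma_j$ is finite.

Take $j$ so large that $\psi(s)<s$ for $0<s\le\mu(\Omega_j^c)$. Suppose that $h$ belongs to $\Gamma$, or to some $\Gamma_i$ with $i\ge j$, and vanishes on $\Omega_j$. A tuple with sum zero cannot have exactly one entry in $P:=\{h\ne0\}$. Lemma~\ref{lem:block} with $P'=P$ gives $\mu(P)\le\psi(\mu(P))$, so $P$ is null. Thus all these restriction maps are injective.

The orders $|\Gamma_j|$ are therefore eventually nonincreasing, and hence eventually constant. From then on, each map $\Gamma_{j+1}\to\Gamma_j$ is bijective. An element of $\Gamma_j$ then extends compatibly to $\bigcup_i\Omega_i$. This union has full measure, so the extension lies in $\Gamma$.
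\end{proof}

\subsection{Constructing the parts of a factor}\label{ssec:factor}

We first cover the nodes with coordinates outside $\Omega_j$, which we call {\em exceptional}.

\begin{proposition}\label{prop:cover}
Let $\beta\in(0,1)$ and let $j$ be sufficiently large in terms of $\beta$. Let $R_1$ be a prescribed set of $\lfloor\beta n\rfloor$ nodes. Then a.a.s.\ there are disjoint tiles that cover all exceptional nodes and use no other node outside $R_1$.
\end{proposition}

\begin{proof}
Put $\alpha:=\beta/(20r)$. For large $j$,
\begin{equation}\label{eq:few}
\mu\{x\notin\Omega_j\mid m(x)\ge t\}\le\frac{\alpha}{6t}\quad\mbox{for all }t\ge1.
\end{equation}
For $t\le j$ this follows from $\mu(\Omega_j^c)=o(1/j)$, and for $t>j$ from~\eqref{eq:C}. Also by~\eqref{eq:C}, there is a sequence $\omega=\omega(n)\to\infty$ such that a.a.s.\ every node satisfies $m_v:=m(y_v)\le n/\omega$.

Let $N(t)$ be the number of exceptional nodes with $m_v\ge t$. By~\eqref{eq:few} and the Chernoff bound, $\bP(N(t)\ge\alpha n/t)\le2^{-\alpha n/t}$. Summed over $t=1,2,4,\ldots$ up to $n/\omega$, these bounds tend to $0$. Hence a.a.s.
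\begin{equation}\label{eq:demand}
N(t)\le2\alpha n/t\quad\mbox{for all }t\ge1.
\end{equation}

Next, condition on the coordinate of a node $v$ with $m_v\le n/\omega$. For large $n$, we can fix $b\ge\beta n/(2m_v)$ disjoint blocks of size $m_v$ in $R_1\setminus\{v\}$. Call a block {\em useful} if a subset of it forms a tile with $v$. The blocks are useful independently, each with probability at least $1/2$. So fewer than $b/4$ are useful with probability at most $e^{-b/8}$. By~\eqref{eq:few}, the expected number of exceptional nodes for which this happens is at most
\[
\sum_{t}\frac{\alpha n}{t}\exp\Big(-\frac{\beta n}{32t}\Big),
\]
where again $t=1,2,4,\ldots$ runs up to $n/\omega$. This sum tends to $0$. Thus a.a.s.\ every exceptional node $v$ has at least $\beta n/(8m_v)$ useful blocks.

Now treat the exceptional nodes in nonincreasing order of $m_v$, skipping those already covered. When $v$ is reached, the tiles chosen so far contain at most
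\[
rN(m_v)\le\frac{\beta n}{10m_v}
\]
nodes, by~\eqref{eq:demand}. So one of the useful blocks of $v$ is untouched, and it supplies a tile through $v$.
\end{proof}

The margin now gives an almost complete factor, however the reserved nodes have been used. The duality argument below is in the spirit of~\cite{HHP}.

\begin{proposition}\label{prop:almost}
Let $\eta$ be as in Proposition~\ref{prop:margin}, let $\Omega$ be admissible with $\mu(\Omega^c)\le\eta$, and let $R:=\{1,\ldots,\lfloor\eta n\rfloor\}$. For every $\gamma>0$, a.a.s.\ every set $U$ with $V_\Omega\setminus R\subseteq U\subseteq V_\Omega$ contains disjoint tiles that cover all but at most $\gamma n$ of its nodes.
\end{proposition}

\begin{proof}
Fix $\theta\in(0,1/8)$ with $(r+6)\theta\le\gamma$. Let $\cP_i$ be the partition of $\Omega$ by the dyadic intervals of length $2^{-i}$, with null parts omitted. Almost surely no node falls in an omitted part. A {\em box} of level $i$ is a product $D=P_1\times\cdots\times P_k$ of parts of $\cP_i$, where $2\le k\le r$. Its measure is $|D|$, and its count vector $z_D\in\Z^{\cP_i}$ records how often each part occurs. Call $D$ {\em rich} if its infeasible tuples have measure less than $\theta^k|D|/2$.

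\step{Step 1: Rich boxes contain tiles robustly.}
We claim that almost surely:
\begin{enumerate}
\item[(a)] $|V_P|/n\to\mu(P)$ for every part $P$ of every $\cP_i$;
\item[(b)] for every rich box $D$ and all large $n$, any sets $X_a\subseteq V_{P_a}$ with $|X_a|\ge\theta\mu(P_a)n$, for $1\le a\le k$, contain distinct nodes $v_a\in X_a$ that form a tile.
\end{enumerate}
Item (a) is the strong law. For (b), choose $\sigma>0$ so that $D\cap\{\kappa_k<\sigma\}$ has measure less than $\theta^k|D|/2$. By the strong law for $U$-statistics, eventually at most $\theta^k|D|n^k/2$ tuples of distinct nodes have their coordinates in this set. Condition on the coordinates. For given sets $X_a$, the expected number of tuples in $X_1\times\cdots\times X_k$ that form a tile is at least $\sigma(\theta^k|D|/2-o(1))n^k$.

Changing a variable $\xi_I$ with $|I|\ge2$ alters this number by $O(n^{k-|I|})$. The squares of these bounds sum to $O(n^{2k-2})$. By McDiarmid's inequality, the number is zero with probability at most $e^{-cn^2}$, for a constant $c>0$. There are at most $2^{kn}$ choices of the $X_a$ and countably many boxes, so (b) follows from the Borel--Cantelli lemma.

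Fix an outcome that satisfies (a) and (b). It suffices to show that the conclusion holds for all large $n$. Suppose that sets $U_n$ violate it for infinitely many $n$.

\step{Step 2: A fractional solution.}
Pass to a subsequence along which $|U_n\cap V_P|/n$ has a limit $\nu_P$ for every part $P$. These limits are additive, and (a) gives $(1-\eta)\mu(P)\le\nu_P\le\mu(P)$. By martingale convergence, $\nu_P=\int_P\nu$ for a function $\nu:\Omega\to[1-\eta,1]$.

We claim that, for some $i$, there are numbers $\lambda_D\ge0$, indexed by the rich boxes of level $i$, such that
\begin{equation}\label{eq:frac}
\Big\|\sum_D\lambda_Dz_D-(\nu_P)_{P\in\cP_i}\Big\|_1<\theta .
\end{equation}
If not, separation gives for each $i$ a function $g_i:\Omega\to[-1,1]$, constant on the parts of $\cP_i$, that has nonnegative sum on every rich box of level $i$ and satisfies $\int g_i\nu\le-\theta$. Let $g$ be a weak$^*$ limit of a subsequence. By martingale convergence, almost every feasible tuple in $\Omega$ lies in a rich box at all large levels. Hence $g(x_1)+\cdots+g(x_k)$ has nonnegative integral over every measurable set of such tuples, and $g$ is a bounded weight on $\Omega$. But then~\eqref{eq:margin} gives the contradiction
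\[
-\theta\ge\int_\Omega g\nu\ge(1-\eta)\int_\Omega g^+-\int_\Omega g^-\ge0 .
\]

\step{Step 3: Rounding.}
Decrease the $\lambda_D$ in~\eqref{eq:frac}, by at most $\theta$ in total, so that $\sum_D\lambda_Dz_D\le(\nu_P)$ entrywise. The entries of the left side then sum to at least $\int\nu-(r+1)\theta$. Choose disjoint tiles in $U_n$ one at a time, taking $\lfloor(1-4\theta)\lambda_Dn\rfloor$ from each box $D$. Throughout, the number of unused nodes in $U_n\cap V_P$ is at least $4\theta\nu_Pn-o(n)\ge\theta\mu(P)n$. So by (b) the process never stalls. It leaves at most $(r+5)\theta n+o(n)$ nodes uncovered, contrary to the choice of $U_n$.
\end{proof}

The last ingredient is the absorbing set.

\begin{proposition}\label{prop:absorb}
For every $j$ and $\beta\in(0,1)$ there is $\gamma>0$ with the following property. Let $R_2$ be a prescribed set of $\lfloor\beta n\rfloor$ nodes. Then a.a.s.\ there is $Q\subseteq R_2\cap V_{\Omega_j}$ such that $Q\cup L$ has a factor whenever
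\[
L\subseteq V_{\Omega_j}\setminus Q,\qquad|L|\le\gamma n,\qquad z(L)\in\Lambda_j .
\]
In particular, $Q$ itself has a factor.
\end{proposition}

\begin{proof}
For each $z\in Z_j$, list its cells with multiplicity as $a_1,\ldots,a_k$. A {\em short block} for $z$ is a set of $k$ nodes. A {\em long block} for $z$ consists of nodes $w_1,\ldots,w_k$ and further disjoint sets $T_1,\ldots,T_k$ with $|T_i|=p_{a_i}$. Before sampling, fix $\Theta(n)$ blocks of each kind for each $z$, all disjoint and inside $R_2$. Let $Q$ be the union of the blocks that lie in $V_{\Omega_j}$ and have a factor.

Let $X=\{v_1,\ldots,v_k\}$, where the coordinate of $v_i$ lies in $a_i$. We say that a long block for $z$, disjoint from $X$, {\em absorbs} $X$ if it lies in $V_{\Omega_j}$ and all of the sets
\[
\{w_1,\ldots,w_k\},\qquad T_i\cup\{w_i\},\qquad T_i\cup\{v_i\}\qquad(1\le i\le k)
\]
are tiles. The tiles $T_i\cup\{w_i\}$ then form a factor of the block, which therefore lies in $Q$. The other tiles form a factor of its union with $X$.

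Condition on the coordinates of $X$. With a fixed positive probability, $\{w_1,\ldots,w_k\}$ is a tile and each $w_i$ has its coordinate in $a_i$. Given the variables indexed by subsets of this tile, the requirements on $T_1,\ldots,T_k$ are independent, and by Lemma~\ref{lem:cells} each has probability at least $c_j$. Different blocks absorb $X$ independently, since no tile in the display contains two nodes of $X$.

By Hoeffding's inequality and a union bound over $O(n^r)$ choices of $X$, there is $\gamma'>0$ such that a.a.s.\ every $X\subseteq V_{\Omega_j}$ with $z(X)\in Z_j$ is absorbed by at least $\gamma'n$ long blocks. After decreasing $\gamma'$, a.a.s.\ for every $z\in Z_j$ at least $\gamma'n$ short blocks are tiles in $V_{\Omega_j}$ with count vector $z$.

Express a basis of $\Lambda_j$ through $Z_j$. This gives a constant $M$ such that every $z'\in\Lambda_j$ equals $\sum_{z\in Z_j}b_zz$ for integers $b_z$ with $\sum|b_z|\le M\|z'\|_1$. Put $\gamma:=\gamma'/M$, and represent $z(L)$ in this way. For each $z$ with $b_z<0$, add to $L$ the nodes of $|b_z|$ short blocks in $Q$ with count vector $z$. The enlarged set has count vector $\sum b_z^+z$. It therefore splits into at most $\gamma'n$ sets $X$ with $z(X)\in Z_j$. Absorb these into distinct long blocks, and let all other blocks of $Q$ keep their own factors.
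\end{proof}

\subsection{Proof of the Main Theorem}

Items~2 and~3 are Proposition~\ref{prop:necessity}. For item~1, assume Conditions~B and~C. We choose the constants in the following order. Take $\eta$ from Proposition~\ref{prop:margin} and put $\beta:=\eta/2$. Take $j$ so large that $\mu(\Omega_j^c)\le\eta$ and Propositions~\ref{prop:group} and~\ref{prop:cover} apply. Then take $\gamma$ from Proposition~\ref{prop:absorb}. Fix disjoint subsets $R_1,R_2$ of $R=\{1,\ldots,\lfloor\eta n\rfloor\}$, each of size $\lfloor\beta n\rfloor$.

By Proposition~\ref{prop:group}, $\Gamma$ is finite. So almost surely every $h\in\Gamma$ sums to zero on every tile, and a factor can exist only if
\begin{equation}\label{eq:residues}
\sum_{v=1}^nh(y_v)=0\quad\mbox{for all }h\in\Gamma .
\end{equation}

Conversely, suppose that~\eqref{eq:residues} holds, together with the conclusions of Propositions~\ref{prop:cover},~\ref{prop:almost} (for $\Omega=\Omega_j$) and~\ref{prop:absorb}. Remove the tiles that cover the exceptional nodes, and remove $Q$. These two sets are disjoint, because $Q$ avoids both $R_1$ and the exceptional nodes. The remaining set $U$ satisfies $V_{\Omega_j}\setminus R\subseteq U\subseteq V_{\Omega_j}$. It can thus be tiled except for a set $L$ of at most $\gamma n$ nodes.

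The complement of $L$ has a factor, so~\eqref{eq:residues} gives $\sum_{v\in L}h(y_v)=0$ for all $h\in\Gamma$. By Proposition~\ref{prop:group}, every character of $\Z^q/\Lambda_j$ vanishes on $z(L)$. Hence $z(L)\in\Lambda_j$, and $Q\cup L$ has a factor. This completes a factor of the whole sample.

It remains to compute the probability of~\eqref{eq:residues}. Almost surely, $h\mapsto\sum_vh(y_v)$ is a homomorphism $\Gamma\to\R/\Z$. By orthogonality of characters, the probability that it vanishes is
\[
\frac1{|\Gamma|}\sum_{h\in\Gamma}\Big(\int_0^1e^{2\pi\mathrm{i}h(x)}\,dx\Big)^n .
\]
When $\ell$ divides $n$, each of the $\ell$ constant maps contributes $1$ to the sum. For every other $h$, the integral has modulus less than $1$. The limit is therefore $\ell/|\Gamma|$, which proves item~1.

By items~2 and~3, the $\cF$-property implies Conditions~B and~C. Under those conditions, item~1 shows that it holds exactly when $|\Gamma|=\ell$, which is Condition~A. This proves Theorem~\ref{thm:rule} and the Main Theorem. \qed

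\section{Conclusions}

For a fixed graphon and a fixed finite family of shapes, there are exactly three ways in which samples can fail to have a factor with probability tending to one. The node counts can violate a congruence, they can violate a linear inequality, or a single node can lie in no tile. For step-graphons the first two are described by a lattice and a cone, which extend the odd cycle and the edge polytope of~\cite{BC}. We have not determined the limiting probability when Condition~B fails only through weights of mean zero, or when $\mu\{m>t\}$ has exact order $1/t$. Our theorem also leaves open the case of sparse samples, and that of connected spanning graphs such as powers of Hamilton cycles.

\appendix

\section{Proof of Proposition~\ref{prop:degree}}\label{app:degree}

Fix a node $v$ with coordinate $x$. A {\em rooted copy} of $(F,o)$ is an injective homomorphism from $F$ to the sample that sends $o$ to $v$.

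\step{Lower bound on $d$:}
We may assume that $m:=m(x)$ is finite. Sample $m$ further nodes. For some pair $(F,o)$, a rooted copy exists with probability $p\ge1/(2r|\cF|)$. Conditionally on this event, choose a rooted copy uniformly, and let $\rho$ be the law of its coordinates on $[0,1]^J$.

If the chosen copy has its $I$-coordinates in a Borel set $E$, then the sample contains a rooted copy of the subgraph induced by $I\cup\{o\}$ with coordinates in $E$. Counting such copies gives
\[
p\,\rho_I(E)\le m^{|I|}\int_EW_I(x,y)\,dy .
\]
So $\rho$ has a density, and~\eqref{eq:spread} holds with $\delta=p/m$.

\step{Upper bound on $d$:}
Suppose that~\eqref{eq:spread} holds with $\delta>0$. Integrating it shows that $\delta\le1$. Let $k:=|J|$ and $N:=\lceil2k/\delta\rceil$. Sample $k$ disjoint groups of $N$ nodes, one for each element of $J$. For a choice $e$ of one node from each group, set $X_e:=\rho(y_e)/W_J(x,y_e)$ if $e$ gives a rooted copy, and $X_e:=0$ otherwise. Since $\rho$ vanishes almost everywhere on $\{W_J(x,\cdot)=0\}$, we have $\bE X_e=1$.

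If $e$ and $e'$ are disjoint, then $X_e$ and $X_{e'}$ are independent. If they agree exactly on $I\ne\emptyset$, the two copies share exactly the edges inside $I\cup\{o\}$. In that case,
\[
\bE X_eX_{e'}=\int\frac{\rho_I(y)^2}{W_I(x,y)}\,dy\le\delta^{-|I|},
\]
where $0/0:=0$. There are at most $N^{2k-|I|}$ such pairs. Hence $X:=N^{-k}\sum_eX_e$ satisfies $\bE X=1$ and
\[
\bE X^2\le\Big(1+\frac1{\delta N}\Big)^k\le e^{1/2}<2 .
\]
It follows that $\bP(X>0)\ge1/2$, and so $m(x)\le kN\le3r^2/\delta$. \qed

\section{Proof of Corollary~\ref{cor:step}}\label{app:step}

Let $Z$ be the set of count vectors. If $x^*$ is not interior to their cone, then some nonzero $g\in\R^q$ satisfies $g\cdot z\ge0$ for all $z\in Z$ and $g\cdot x^*\le0$. The corresponding step function violates Condition~B.

Suppose that $x^*$ is interior. Then $Z$ spans $\R^q$, and $x^*=\sum_{z\in Z}c_zz$ with all $c_z>0$. Every interval occurs in some count vector, so $m$ is essentially bounded and Condition~C holds. We use the following observation. If a function has sum zero almost everywhere on a product of intervals, then by Fubini's theorem it is constant on each of them.

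Let $g\in L^2$ be a weight, and let $\bar g\in\R^q$ list its averages on the intervals. Then $\bar g\cdot z\ge0$ for all $z\in Z$, and $\int g=\sum_zc_z\,\bar g\cdot z$. If $\int g\le0$, every term vanishes, so $g$ has sum zero on almost every feasible tuple. By the observation, $g$ is a step function orthogonal to $Z$, and thus $g=0$. This proves Condition~B.

The observation also shows that each $h\in\Gamma$ is constant on the intervals. So $\Gamma$ is the character group of $\Z^q/\Lambda$, and the limit follows from item~1 of the Main Theorem. \qed

\section{Bounded Weights Do Not Suffice}

In Theorem~\ref{thm:rule}, the space $L^2$ in Condition~B cannot be replaced by $L^\infty$. Put $t_i:=1/(3e\,i!)$ for $i\ge0$, and $t_{-1}:=0$. Divide $[0,1]$ into intervals $P_0,P_1,\ldots$ with $\mu(P_i)=2t_i+t_{i-1}$. Let the tiles be the triples whose coordinates lie in intervals with indices $(0,0,0)$, or $(i,i,i+1)$ for some $i\ge0$.

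On $P_{i+1}$ we have $m=O(1/\mu(P_i))$, and $\mu(P_{i+1})/\mu(P_i)\to0$. So~\eqref{eq:C} holds. By the observation in Appendix~\ref{app:step}, each $h\in\Gamma$ takes a constant value $h_i$ on $P_i$. These values satisfy $3h_0=0$ and $h_{i+1}=-2h_i$, so they are all equal, and Condition~A holds.

A weight $g\in L^2$ with averages $\bar g_i$ satisfies $\int g=\sum_it_i(2\bar g_i+\bar g_{i+1})$, and all terms are nonnegative. If $\int g\le0$, the observation shows that $g=c(-2)^i$ on $P_i$ for some $c\ge0$. Thus no bounded weight violates Condition~B. However, $c=1$ gives a nonzero weight in $L^2$ with mean zero. By Proposition~\ref{prop:necessity}, the probability of a factor is at most $1/2+o(1)$.

\end{document}
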